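# On the size of neural network controllers that robustly stabilize polytopic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a rectified linear unit (ReLU) network must be to stabilize a discrete-time linear system with rational data and time-varying polytopic uncertainty, when it may implement any feedback law. Let $\ell$ be the bit length of the system and $\gamma$ an achievable bound on its worst-case cost. Stabilizing networks of bit length polynomial in $\ell$ and $\gamma$ always exist if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. With $\log\gamma$ in place of $\gamma$, they always exist if and only if $\mathsf{EXP}\subseteq\mathsf{P/poly}$. The second equivalence already holds for one input, two vertices and a certain fixed state dimension. For this class, unless $\mathsf{PSPACE}=\mathsf{EXP}$, a number of neurons polynomial in $\ell$ and $\log\gamma$ does not suffice, even with arbitrary real weights, any depth and internal states. Distinguishing systems of cost at most $\gamma$, given in binary, from systems that cannot be kept bounded is $\mathsf{EXP}$-complete. Finally, without a cost bound we obtain an unconditional result: for certain fixed numbers of states, inputs and vertices, no computable function of $\ell$ bounds the number of neurons needed.

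## 1 Introduction

A stabilizable polytopic system has a polyhedral control Lyapunov function (CLF), and hence a piecewise-affine stabilizing controller [2, 3]. Both can be far more complicated than the system itself. This has motivated the use of neural networks as compact replacements.

### 1.1 Neural surrogates of traditional controllers: the question of size

Fabiani and Goulart [1] approximate vertex-based and selection-based controllers by ReLU networks and certify the result through mixed-integer optimization. They relate the architecture to the number of regions of the law being copied. Size bounds for predictive control also start from a given law, and depend on its number of regions [4] or grow exponentially with the state dimension [5].

Such bounds do not tell us whether small stabilizing networks exist. A small network can have exponentially many regions, and can even solve nontrivial optimization problems exactly [6]. Moreover, it need not imitate any traditional controller. We therefore ask whether every stabilizable polytopic system has *some* stabilizing network whose size is comparable to that of the system.

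### 1.2 Proposed approach and related work

We construct systems that put questions to their controller and grow whenever an answer is wrong. The obstacle is convexity: the average of two successful control strategies is successful, so a linear system cannot simply make its controller play a discrete game. We instead let the uncertainty play an interactive proof, and let the controller bet on the verifier's coins. Optimal betting is a convex problem, but the right bet depends on the truth of the statement being proved. The space-efficient proofs of Goldwasser, Kalai and Rothblum [13] allow us to test exponential-time computations with a stability margin that is only singly exponentially small.

Stabilization against adversarial switching is studied in [7], and the role of controller memory in [8]. For systems without inputs, approximating the growth rate is NP-hard [9] and boundedness is undecidable [10], as is uniform stability in continuous time [11]. Those results do not bound the size of a controller. Closest in spirit is Liberatore's conditional lower bound for optimal policies of Markov decision processes described by circuits [12]. Here the dynamics are linear, and we ask only for bounded trajectories.

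We also borrow the duality between betting and probability [15], the use of squared errors to test words by matrix products [16], and the undecidability mechanism behind negative probabilities in linear models of random sequences [17].

### 1.3 Summary of contributions

All results concern discrete-time systems with rational data of length $\ell$. The parameter $\gamma$ is the cost bound of Definition 1.

1. We characterize when stabilizing networks of polynomial bit length exist. A bound polynomial in $(\ell,\gamma)$ is equivalent to $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, and one polynomial in $(\ell,\log\gamma)$ to $\mathsf{EXP}\subseteq\mathsf{P/poly}$. If $\mathsf{PSPACE}\ne\mathsf{EXP}$, the latter bound fails even when we count only neurons and allow real weights (Theorem 1).
2. We show that stabilizability with a cost promise is $\mathsf{EXP}$-complete when $\gamma$ is given in binary. Designing a static stabilizing network provably takes exponential time in the worst case. One input, two vertices and a fixed state dimension suffice (Theorem 2).
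3. We prove, with no complexity assumption, that no computable function of $\ell$ alone bounds the number of neurons. Here the numbers of states, inputs and vertices are fixed but large (Theorem 3).

### Notation

$\|\cdot\|$ is the $\infty$-norm or the matrix norm it induces. For a language $L$, the function $\chi_{L,k}:\{0,1\}^k\to\{\pm1\}$ equals $+1$ exactly on the words of $L$. The classes $\mathsf E$, $\mathsf{EXP}$ and $\mathsf{PSPACE}$ consist of the languages decidable in time $2^{O(k)}$, time $2^{\mathrm{poly}(k)}$ and space $\mathrm{poly}(k)$. The suffix $\mathsf{/poly}$ permits advice of polynomial length depending only on $k$. Thus $\mathsf{P/poly}$ is the class of languages with polynomial-size Boolean circuits.

## 2 On the stabilization of polytopic systems by ReLU networks

We consider
$$x^+=A(w)x+B(w)u,\qquad (A(w),B(w))=\sum_{i=1}^M w_i(A_i,B_i),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The parameter $w$ varies arbitrarily in the unit simplex $\mathcal W$ and is unknown when $u$ is chosen. The *vertices* $(A_i,B_i)$ are rational, with total binary length $\ell$.

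**Definition 1** (Cost bound). For an integer $\gamma\ge1$, system (1) is *$\gamma$-stabilizable* if the inputs can be chosen, as functions of $x(0)$ and the past vertices, so that
$$\sum_{t\ge0}\big(\|x(t)\|+\|u(t)\|\big)\le\gamma\|x(0)\|$$
along every vertex sequence. It is *stabilizable* if this holds for some $\gamma$. □

The parameter $\gamma$ accounts for both overshoot and contraction margin. Suppose a CLF $\Psi$ contracts by a factor $\lambda$ under a law $\Phi$, with $\|x\|\le\Psi(x)\le R\|x\|$ and $\|\Phi(x)\|\le R\|x\|$. Then any $\gamma\ge R(1+R)/(1-\lambda)$ works. Lemma 1 gives the converse. Strategies can be superposed, so a cost of at most $\gamma/n$ from each basis vector also suffices.

A *ReLU network* is an acyclic circuit. Each neuron applies $\max(\cdot,0)$ to an affine function of the inputs and earlier neurons, and the outputs are affine functions of the same quantities. The layered form in [1] is a special case, and conversion to it has polynomial overhead.

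**Definition 2** (ReLU controller). A *ReLU controller* is a recursion $(u,\xi^+)=\mathcal N(x,\xi)$, where $\mathcal N$ is a ReLU network and $\xi(0)$ is fixed. It is *static* if $\xi$ is absent. Its *size* is the number of neurons plus $\dim\xi$. If its weights are rational, its *length* is the number of bits needed to list them all.

A controller *confines* (1) if every state trajectory starting in some neighbourhood of the origin is bounded. It *stabilizes* (1) if all these trajectories converge to zero. □

Our lower bounds on size and length will need only confinement.

## 3 Technical preliminaries

### 3.1 Value iteration yields a polyhedral CLF

Set $V_0=0$ and
$$Q_t(x,u)=\|x\|+\|u\|+\max_iV_t(A_ix+B_iu),\qquad V_{t+1}(x)=\min_uQ_t(x,u).\tag{2}$$
By induction, $V_1\le V_2\le\cdots$ are polyhedral norms bounded below by $\|\cdot\|$. Put $\bar t=16\gamma^2$ and $\Psi=V_{\bar t}$. Part (ii) below uses the relaxed dynamic programming argument of [18].

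**Lemma 1.** The following statements hold.

(i) If (1) is $\gamma$-stabilizable, then $V_t\le\gamma\|\cdot\|$ for all $t$.

(ii) If $V_{\bar t+1}\le2\gamma\|\cdot\|$, then each $x$ admits $u$ with $\|u\|+\Psi(A(w)x+B(w)u)\le\Psi(x)-\frac34\|x\|$ for all $w\in\mathcal W$.

(iii) An algorithm accepts every $\gamma$-stabilizable system, and accepts only systems satisfying the hypothesis of (ii). For an accepted system and rational $\hat x$, it computes $\hat u$ with
$$\max_i\Psi(A_i\hat x+B_i\hat u)\le\Psi(\hat x)-\tfrac12\|\hat x\|.$$
It runs in exponential time if $\gamma$ is given in binary, and in polynomial space if $\gamma$ is given in unary. □

*Proof.* (i) $V_t$ is the optimal worst-case cost over $t$ steps.

(ii) Let $a_t=1-(1-\frac1{2\gamma})^t$. We show that $V_t\ge a_tV_{t+1}$ for $t\le\bar t$. This is clear for $t=0$. If it holds at $t<\bar t$, then $Q_t\ge(1-a_t)\|x\|+a_tQ_{t+1}$, so
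$$V_{t+1}\ge\Big(\frac{1-a_t}{2\gamma}+a_t\Big)V_{t+2}=a_{t+1}V_{t+2}.$$
Hence $V_{\bar t+1}(x)-\Psi(x)\le2\gamma e^{-8\gamma}\|x\|\le\frac14\|x\|$. A minimizer of $Q_{\bar t}(x,\cdot)$ therefore satisfies the claim at the vertices, and on $\mathcal W$ by convexity.

(iii) Let $\kappa=\lceil2+2\gamma\max_i\|[A_i\ B_i]\|\rceil$. While $V_t\le2\gamma\|\cdot\|$, both $Q_t$ and $V_{t+1}$ are $\kappa$-Lipschitz. For $\|x\|=1$ we also have $Q_t\ge1$, and the minimum in (2) is attained with $\|u\|\le\kappa$.

Run (2) with unit-norm states, inputs and values rounded to a grid of mesh $\Delta$, extending the values by homogeneity. Each rounding causes a relative error of at most $\kappa\Delta$, and (2) does not amplify relative errors in $V_t$. The total relative error is thus $O(\bar t\kappa\Delta)$. Choose $\Delta$, with polynomially many bits, to make it smaller than $1/(100\gamma)$.

Reject as soon as a computed value exceeds $3\gamma/2$, and accept if this does not happen up to step $\bar t+1$. A $\gamma$-stabilizable system is accepted by (i), and each passed step maintains $V_t\le2\gamma\|\cdot\|$. The computed minimizer of $Q_{\bar t}(\hat x,\cdot)$ is optimal within $\|\hat x\|/4$, as required.

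Tabulating the recursion takes exponential time. Evaluating it recursively takes $\bar t+1$ levels of polynomial space. ∎

### 3.2 Boolean circuits yield homogeneous ReLU networks

The next construction uses bit extraction on shifted grids, a familiar device in network approximation [19].

**Lemma 2.** Let $\Delta=2^{2-b}$ with $b\ge2$. Suppose a Boolean circuit of size $s$ maps $\Delta\mathbb Z^n\cap[-2,2)^n$ to vectors written in fixed-point binary. Then there is a positively homogeneous ReLU network of length $\mathrm{poly}(s,n,b)$ whose value at each $x$ with $\|x\|=1$ is a convex combination of circuit outputs at grid points within distance $\Delta$ of $x$. □

*Proof.* Assume $\|x\|=1$. For $j=0,\dots,n$, set
$$y_{ji}=\frac{x_i+2}{4}+\frac{j2^{-b}}{n+1},\qquad d_j=\min_i\operatorname{dist}(y_{ji},2^{-b}\mathbb Z),\qquad\eta=\frac{2^{-b}}{4(n+1)}.$$
The distances are computed by iterating $y\mapsto2\min(y,1-y)$ exactly $b+1$ times and rescaling. For each $i$, at most one $j$ gives a distance below $2\eta$. Hence some $d_j\ge2\eta$.

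Write $[\cdot]$ for clipping to $[0,1]$. Put $g_j=[d_j/\eta-1]$, $\mu_0=g_0$, and $\mu_j=\max_{l\le j}g_l-\max_{l<j}g_l$ for $j\ge1$. The $\mu_j$ are nonnegative and sum to one, and $\mu_j>0$ implies $d_j>\eta$.

When $d_j>\eta$, the recursion $\beta=[(y-\frac12)/\eta]$, $y\leftarrow2y-\beta$ extracts the first $b$ digits of each $y_{ji}$ exactly. If $\hat y_{ji}$ is the truncated number, then $(4\hat y_{ji}-2)_i$ is a grid point within $\Delta$ of $x$.

Feed these digits to a copy of the circuit, using $\min$ for AND and $1-(\cdot)$ for NOT. All gate values lie in $[0,1]$, and they are Boolean if $\mu_j>0$. Thus $\min(\mu_j,o)=\mu_jo$ for every output bit $o$ of the $j$-th copy. Summing these terms with their binary weights gives the convex combination. Finally, multiply every bias by $\|x\|$, which a ReLU network computes. ∎

### 3.3 Boolean functions computed with real weights

Let $\mathcal F(k,S)$ be the set of functions $\chi:\{0,1\}^k\to\{\pm1\}$ of the form
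$$\chi(\omega)=+1\iff R\big(F_{\omega_k}\circ\dots\circ F_{\omega_1}(\xi)\big)>0.$$
Here $\xi\in\mathbb R^S$, and $F_0,F_1:\mathbb R^S\to\mathbb R^S$ and $R:\mathbb R^S\to\mathbb R$ are ReLU networks with real weights and at most $S$ neurons each.

**Lemma 3.** The following statements hold.

(i) If $\chi_{L,k}\in\mathcal F(k,S(k))$ for a polynomial $S$ and all $k$, then $L\in\mathsf{PSPACE/poly}$.

(ii) Some decidable $L$ satisfies $\chi_{L,k}\notin\mathcal F(k,k)$ for all sufficiently large $k$. □

*Proof.* We use two known facts. First, $s\ge P$ polynomials of degree at most $d$ in $P$ variables have at most $(8eds/P)^P$ sign patterns [20]. Second, the existential theory of the reals is in $\mathsf{PSPACE}$ [21].

There are $O(S^2)$ real parameters. Once $\omega$ and the activation pattern are fixed, each pre-activation and the output are polynomials of degree $O(kS)$ in them. The signs of these $2^{O(kS)}$ polynomials determine $\chi$, so
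$$\log_2|\mathcal F(k,S)|\le\mathrm{poly}(k,S).$$
Whether some member agrees with a given list $X$ of labelled words is an existential sentence of polynomial length.

(i) We use Littlestone's dimension [22]. Give $X$ rank $-1$ if no member agrees with it, and rank at least $0$ otherwise. For $d\ge0$, its rank is at least $d+1$ if, for some $\omega$, both extensions by $(\omega,+1)$ and $(\omega,-1)$ have rank at least $d$. Rank $d$ requires $2^d$ agreeing members. Ranks are therefore polynomially bounded and computable in polynomial space.

Starting with the empty list, add a correctly labelled word whenever doing so lowers the rank. This ends with a list $X$ of polynomial length. For each $\omega$, the correct label preserves the rank of $X$. The wrong label must lower it, since otherwise $X$ would have higher rank. Thus $X$ serves as advice for $\chi_{L,k}$.

(ii) For large $k$ we have $|\mathcal F(k,k)|<2^{2^k}$. Let $\chi_{L,k}$ be the first truth table outside $\mathcal F(k,k)$ when one exists, and constant otherwise. ∎

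## 4 Polytopic systems that question their controller

### 4.1 Counter games

A *counter game* consists of a finite directed multigraph with edges $1,\dots,J$, and a vector $c\in\mathbb Z^r$ of counters. It has a start node and a distinct accepting node with no outgoing edges. An edge may test that one specified counter is zero. It then applies an update
$$c\leftarrow\alpha c+\beta,\qquad\alpha\in\{1,2\},\quad\beta\in\{-1,0,1\}^r.$$
It is a *doubling* if $\alpha=2$. Some nodes are *coin nodes*. These have exactly two outgoing edges, without tests, with signs $+1$ and $-1$. All other edges have sign $0$.

A *configuration* $C=(q,c)$ consists of a node and counter values. The initial configuration is the start node with $c=0$. An edge is *legal* at $C$ if it leaves $q$ and its test holds. A fair coin selects the edge at a coin node, and a player called the *chooser* selects a legal edge elsewhere.

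Let $\operatorname{val}(C)$ be the supremum of the probability of acceptance. It equals $1$ at the accepting node and the mean of the two successor values at a coin node. Elsewhere it equals the largest legal successor value, or $0$ if there is none.

**Definition 3** (Posing a function). A counter game *poses* $\chi:\{0,1\}^k\to\{\pm1\}$ with parameters $(T,a)$ if its initial value is at most $3/4$ and each $\omega$ has a legal path $P_\omega$ from the initial configuration such that:

(i) $P_\omega$ ends at a coin node, and has at most $k+2$ edges, at most $a$ doublings and no signed edge;

(ii) after $P_\omega$ and the edge of sign $\chi(\omega)$, the chooser can reach acceptance with probability at least $7/8$, with at most $T$ edges in all and no doubling after $P_\omega$. □

**Lemma 4.** The following statements hold.

(i) For $L\in\mathsf E$, a single game poses every $\chi_{L,k}$, with $T=2^{O(k)}$ and $a=k$.

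(ii) For decidable $L$, the same holds with a computable $T=T(k)$.

(iii) For $L\in\mathsf{PSPACE}$, a game constructible in time $\mathrm{poly}(k)$ poses $\chi_{L,k}$, with $T=\mathrm{poly}(k)$ and $a=0$.

In each case $P_\omega$ is computable in polynomial time. In (i) and (ii) it has the form $j_{\rm in}j_{\omega_1}\cdots j_{\omega_k}j_{\rm out}$ for four fixed edges. □

*Proof.* (i) By [13], every language in $\mathsf P$ has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time, reading coins and messages once. Apply this to $L$ and its complement, padding words of length $k$ with $2^k$ symbols. We obtain two verifiers using space $O(k)$ and time $2^{O(k)}$. Repetition reduces their errors to $1/8$. They are Turing machines with coin states and with choice states for the prover's bits.

Store each tape as two integers. This gives fixed counter machines with unit increments, unit decrements and branching on zero, whose counters and running times are $2^{O(k)}$ [23]. The branch $c_i\ne0$ is implemented with a spare counter, initially zero. The chooser transfers one or more units from $c_i$ to the spare counter and passes the test $c_i=0$. It then transfers units back and passes a zero test on the spare counter. This can be completed exactly when $c_i\ge1$. It then takes $O(c_i)$ edges and restores both counters.

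In front of these machines, place an edge $j_{\rm in}$ that sets $c_1=1$, two loops $j_0,j_1$ with updates $c_1\leftarrow2c_1$ and $c_1\leftarrow2c_1+1$, and an edge $j_{\rm out}$ to a coin node. Its positive edge starts the verifier for $L$, and its negative edge the verifier for the complement. For every word, one branch has value at least $7/8$ and the other at most $1/8$. The initial value is therefore at most $9/16$.

(ii) Use the same construction with deterministic deciders.

(iii) Both $L$ and its complement have polynomial-time public-coin proofs [14]. Acceptance is decided by a polynomial-size NAND circuit in $\omega$ and the transcript. Store each bit and its complement in two counters. The first $k$ edges choose $\omega$, and a coin node selects the verifier. Further choice and coin nodes write the transcript. Each gate is then evaluated by a constant number of edges with zero tests on its inputs. ∎

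### 4.2 A linear representation

Let $z=(h,p,c,s,D)$, where $h,D\in\mathbb R$, $c,s\in\mathbb R^r$, and $p$ has one entry per node. Consider an edge $j$ from $q$ to $q'$ with update $(\alpha,\beta)$, sign $\epsilon$ and a test on counter $i$. Define $z^+=G_jz+g_ju$ by
$$\begin{aligned}
h^+&=h,\qquad p^+=h\,e_{q'},\qquad c^+=\alpha c+\beta h,\\
s_l^+&=\alpha^2s_l+2\alpha\beta_lc_l+\beta_l^2h\qquad(l=1,\dots,r),\\
D^+&=D-2(h-p_q)-2s_i-\epsilon u.
\end{aligned}\tag{3}$$
The term $2s_i$ is omitted if there is no test. We call the scalar input $u$ a *bet*, and $\pi(z)=D+p_{\rm accept}$ the *payoff*. A betting rule is *causal* if each bet depends only on the earlier edges.

For $C=(q,c)$, let $z_C=(1,e_q,c,(c_l^2)_l,-\frac34)$. Write $z^\circ$ for this vector at the initial configuration. Starting from $z_C$, the first four blocks encode a configuration along every edge sequence, legal or not. A legal edge changes $D$ by $-\epsilon u$. An illegal edge lowers it by at least $2$ more.

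**Lemma 5.** The following statements hold.

(i) If $\|z(0)\|\le1$ and $|u|\le1$, then $\|z(t)\|\le7\cdot4^d(1+t)^3$ after any $t$ edges containing $d$ doublings.

(ii) If $\operatorname{val}(C)\le3/4$, some causal rule with $|u|\le1/2$ keeps $\pi\le0$ along every edge sequence from $z_C$.

(iii) Suppose the game poses $\chi$, and a causal rule bets $u$ with $\chi(\omega)u\le0$ after $P_\omega$. Then some legal extension of $P_\omega$, with at most $T$ edges in all and no further doubling, ends with $\pi\ge1/8$.

(iv) Without coin nodes, a sequence from $z_C$ ends with $\pi>0$ if and only if it is a legal path to acceptance. □

*Proof.* (i) Induction gives $|h|,\|p\|\le1$, $\|c\|\le2^d(1+t)$ and $\|s\|\le4^d(1+t)^2$. Each of the first $t$ increments of $D$ therefore has modulus at most $7\cdot4^dt^2$.

(ii) At a coin node with successors $C_+$ and $C_-$, bet $u=\frac12(\operatorname{val}(C_+)-\operatorname{val}(C_-))$. Elsewhere bet zero. A legal coin edge preserves $D+\operatorname{val}$, and any other legal edge does not increase it. An illegal edge lowers $D$ by at least $3/2$ and raises the value by at most $1$. Hence $\pi\le D+\operatorname{val}\le0$ throughout.

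(iii) After the edge of sign $\chi(\omega)$ we have $D\ge-3/4$. Continue with the chooser's policy and fair coins, for at most $T$ edges in all. Each bet precedes its coin, so the expectation of $D$ does not change. The expected final payoff is at least $-3/4+7/8$, and some outcome is at least this large.

(iv) We have $D=-3/4$ if all edges are legal, and $D\le-11/4$ otherwise. ∎

### 4.3 One input and two vertices

Fix a game that poses $\chi$ with parameters $(T,a)$. Let $\alpha_j$ be the multiplier of edge $j$, and put
$$\sigma=1-\frac1{2T},\quad\sigma_j=\frac{\sigma}{\alpha_j^2},\quad K=1512\,T^3,\quad\mu=\frac{4^{-a}}{128K},\quad\theta=1-\frac{\mu}{12JT}.$$
The state is $x=(\rho,y_1,\dots,y_J)$. Each block is $y_j=(\rho_j,z_j,v_j)$, with scalars $\rho_j$ and $v_j$. The two vertices act by
$$\begin{aligned}
\text{vertex 1:}\quad&y_1^+=\theta\Big(\rho+\sum_j\rho_j,\ \ \rho z^\circ+\sum_j\sigma_j(G_jz_j+g_jv_j),\ \ u\Big),\\
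\text{vertex 2:}\quad&\rho^+=\theta\Big(\rho+\rho_J+\frac{\pi(z_J)}{2K}\Big),\qquad y_{j+1}^+=\theta y_j\quad(1\le j<J).
\end{aligned}\tag{4}$$
All components not displayed are set to zero.

Let $\mathbf e$ be the first basis vector, and ignore $\theta$ for a moment. At $\rho\mathbf e$, vertex 2 does nothing and vertex 1 starts a *round* by loading $(\rho,\rho z^\circ,u)$ into the first block. From there, $j-1$ occurrences of vertex 2 followed by vertex 1 apply edge $j$ with the stored bet, and store the next bet. A run of $J$ occurrences of vertex 2 ends the round at $\rho'\mathbf e$, where
$$\rho'=\rho\Big(1+\frac{\nu\,\pi(z)}{2K}\Big).\tag{5}$$
Here $\nu$ is the product of the $\sigma_j$ used so far, and $z$ evolves by (3) with each bet divided by the current $\rho\nu$.

The input stored when the last edge of $P_\omega$ is applied is the controller's *answer* $u_\omega$. It is produced within $1+J(k+2)$ steps of the start of the round.

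**Proposition 1.** System (4) has the following properties.

(i) It is $\gamma$-stabilizable with $\gamma=4nK/(1-\theta)$.

(ii) Suppose that, starting at $\rho\mathbf e$ with $\rho>0$, a controller gives an answer with $\chi(\omega)u_\omega\le0$. Then some vertex sequence leads to $\rho'\mathbf e$ with $\rho'\ge(1+\mu/2)\rho$.

(iii) For every confining ReLU controller, there are $\rho>0$ and an internal state $\xi$ from which $\chi(\omega)u_\omega>0$ for all $\omega$. □

*Proof.* (i) First take $\theta=1$. Since
$$(1+t)\sigma^{t/3}\le(1-\sigma^{1/3})^{-1}\le6T,$$
Lemma 5(i) gives $\nu\|z\|\le K$. From $\rho\mathbf e$, use the rule of Lemma 5(ii), multiplied by $\rho\nu$. At each step the controller supplies the bet needed if vertex 1 occurs, and vertex 2 ignores it. Then $-2K\le\nu\pi(z)\le0$, so (5) gives $|\rho'|\le|\rho|$.

From any other basis vector, use zero inputs until the current round ends. The state stays bounded by $K$, and the round ends, if ever, with $|\rho'|\le2$. Then continue as above. States and inputs from every basis vector are thus bounded by $2K$. Restoring $\theta$ multiplies both by $\theta^t$, and superposition gives the claim.

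(ii) Apply the path of Lemma 5(iii) and end the round. As $\nu\ge4^{-a}/2$, the factor in (5) is at least $1+\mu$. The round takes at most $3JT$ steps, and
$$\theta^{3JT}(1+\mu)\ge(1-\mu/4)(1+\mu)\ge1+\mu/2.$$

(iii) Otherwise (ii) can be repeated forever, giving an unbounded trajectory from $\rho\mathbf e$ for every $\rho>0$. ∎

## 5 Network complexity under a cost bound

Fix $L^\star\in\mathsf E$ that is $\mathsf{EXP}$-complete and is not decidable in time $O(2^k)$. It exists by padding and the time hierarchy theorem. Lemma 4(i) and (4) give systems $\Sigma_k$ of one fixed dimension $n_0$, constructible in polynomial time, with
$$\ell=O(k),\qquad\log\gamma=\Theta(k).\tag{6}$$
Let $\mathcal C$ be the class of rational systems with $n=n_0$, $m=1$ and $M=2$.

**Theorem 1.** The following statements hold.

(i) All $\gamma$-stabilizable systems have stabilizing ReLU controllers of length $\mathrm{poly}(\ell,\gamma)$ if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

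(ii) They have stabilizing ReLU controllers of length $\mathrm{poly}(\ell,\log\gamma)$ if and only if $\mathsf{EXP}\subseteq\mathsf{P/poly}$. The same equivalence holds for the class $\mathcal C$ alone.

(iii) If all $\gamma$-stabilizable systems in $\mathcal C$ have confining ReLU controllers of size $\mathrm{poly}(\ell,\log\gamma)$, with arbitrary real weights, then $\mathsf{PSPACE}=\mathsf{EXP}$.

In (i) and (ii), the inclusions yield static, globally exponentially stabilizing controllers. The converses need only confinement, with $m=1$ and $M=2$. □

*Proof.* *Sufficiency in (i) and (ii).* Under the respective inclusion, the map $\hat x\mapsto\hat u$ of Lemma 1(iii), rounded to polynomially many binary digits, has Boolean circuits of the stated size. Apply Lemma 2 with $\Delta$ a sufficiently small multiple of $1/(\gamma\kappa)$.

For $\|x\|=1$, every circuit output $\hat u$ entering the convex combination satisfies $\max_i\Psi(A_ix+B_i\hat u)\le\Psi(x)-1/4$, by the Lipschitz bounds in Lemma 1. Convexity and homogeneity give
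$$\Psi\big(A(w)x+B(w)\mathcal N(x)\big)\le\Big(1-\frac1{8\gamma}\Big)\Psi(x)\tag{7}$$
for all $x$ and all $w\in\mathcal W$.

*Necessity in (i) and (ii).* For (ii), use $\Sigma_k$. For (i), apply (4) to the games of Lemma 4(iii) for a $\mathsf{PSPACE}$-complete language. Both $\ell$ and $\gamma$ are then polynomial in $k$.

Let a confining controller have length $\Lambda$, and take $(\rho,\xi)$ from Proposition 1(iii). For each $\omega$, unroll the closed loop up to the answer. This gives a rational ReLU network of length $\mathrm{poly}(k,\Lambda)$ with input $(\rho,\xi)$.

Fix the activation patterns of all these networks at that input. The conditions that preserve the patterns, together with $\rho>0$ and $\chi(\omega)u_\omega>0$, form a feasible system of weak and strict linear inequalities. Each inequality has polynomial length. Such a system has a solution of length polynomial in the number of variables and the length of one inequality, regardless of how many inequalities there are [24, Ch. 10].

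Given this solution as advice, we compute $\chi(\omega)$ by simulating the question. Hence
$$\chi\text{ has Boolean circuits of size }\mathrm{poly}(k,\Lambda).\tag{8}$$
Both inclusions follow by completeness.

(iii) In $\Sigma_k$, applying one edge takes at most $J$ closed-loop steps. For a confining controller of size $S$, Proposition 1(iii) and the form of $P_\omega$ therefore give $\chi_{L^\star,k}\in\mathcal F(k,n_0+JS)$. If $S$ is polynomial, Lemma 3(i) yields $\mathsf{EXP}\subseteq\mathsf{PSPACE/poly}$.

This implies $\mathsf{EXP}=\mathsf{PSPACE}$ [25]. Indeed, the entries of an exponential-time computation table are then computable in polynomial space from some advice string. One can enumerate the advice strings and check all local consistency conditions of the table in polynomial space. ∎

The next result needs no complexity assumption.

**Theorem 2.** The following statements hold.

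(i) Suppose a system is promised either to be $\gamma$-stabilizable or to admit no causal confining controller. Deciding which is $\mathsf{EXP}$-complete for binary $\gamma$, already on $\mathcal C$. For unary $\gamma$ and variable $n$, it is $\mathsf{PSPACE}$-complete, already for $m=1$ and $M=2$.

(ii) No algorithm running in time $2^{o(\ell+\log\gamma)}$ outputs a static, rational, stabilizing ReLU controller for every $\gamma$-stabilizable system in $\mathcal C$. □

*Proof.* (i) Membership follows from Lemma 1. For hardness, take the games used in Theorem 1 and a word $\omega$. Let $C$ be the configuration after $P_\omega$ and the positive edge. In (4), replace $z^\circ$ by $4^{-a-1}z_C$, which has norm at most one.

If $\omega\notin L$, then $\operatorname{val}(C)\le1/8$, and the proof of Proposition 1(i) applies. If $\omega\in L$, the averaging argument in Lemma 5(iii) gives payoff at least $1/8$ against every betting rule. Including the factor $4^{-a-1}$, the gain in (5) is still at least $1+\mu$. The uncertainty can thus multiply $\rho$ by at least $1+\mu/2$ in every round. Both complexity classes are closed under complement, so hardness follows.

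(ii) Let a static controller of length $\Lambda$ stabilize $\Sigma_k$. For each fixed activation pattern, the pre-activations and the answer along a question from $\rho\mathbf e$ are affine in $\rho$, with coefficients of polynomial length. Their positive roots exceed an explicit number $\rho_0=2^{-\mathrm{poly}(k,\Lambda)}$. Hence the sign of each answer is constant on $(0,\rho_0]$.

Suppose some answer is wrong there. By Proposition 1(ii), the uncertainty can raise $\rho$ above $\rho_0$. It can then apply vertex 2 until $0<\rho\le\rho_0$, and repeat. This trajectory does not converge to zero, a contradiction.

Simulation from $\rho_0\mathbf e$ therefore decides $L^\star$. By (6), the assumed algorithm would decide it in time $2^{o(k)}$, contrary to the choice of $L^\star$. ∎

## 6 Network complexity without a cost bound

**Theorem 3.** There are fixed $n$, $m$ and $M$ with the following property. For every computable $F:\mathbb N\to\mathbb N$, some stabilizable rational system with these dimensions is confined by no ReLU controller of size at most $F(\ell)$, whatever its real weights. □

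Before the proof, we describe the system. In (4), the margin $1-\theta$ had to be written in the data. We now let the controller obtain a much smaller margin from a halting computation.

### 6.1 Construction

We use two games. The first is given by Lemma 4(ii) for the language of Lemma 3(ii). Keep the notation $G_j,g_j,z^\circ,\pi$ for it, and choose a rational $\sigma\in(0,\frac12]$ with $\sigma\|[G_j\ g_j]\|\le\frac12$ for all $j$.

The second is a universal counter machine [23], written as a game with $J'$ edges and no coin nodes. Start it in the configuration $C$ whose first counter is $N$ and whose other counters are zero. Let $\tau=\tau(N)\in\{1,2,\dots,\infty\}$ be the length of a shortest legal path to acceptance. Whether $\tau(N)<\infty$ is undecidable.

Scale the matrices of the second game by a positive constant to obtain $H_1,\dots,H_{J'}$ of norm at most $1/2$. Let $y^\circ=z_C/\|z_C\|$, and let $f^\top y$ be $-1/8$ times its payoff. Write $H_v=H_{l_t}\cdots H_{l_1}$ for a word $v=l_1\cdots l_t$. Then $|f^\top y|\le\|y\|/4$, and Lemma 5(iv) gives
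$$f^\top H_vy^\circ<0\iff v\text{ is a legal path to acceptance}.\tag{9}$$

There are $J'+2$ *events*: the letters $l=1,\dots,J'$, *exit* and *reset*. For an auxiliary vector $y$, define their weights $p_e(y)$ and successors $y_e$:

| Event $e$ | Weight $p_e(y)$ | Successor $y_e$ |
|---|---|---|
| letter $l$ | $1/(2J')$ | $H_ly$ |
| exit | $f^\top y$ | $y^\circ$ |
| reset | $1/2-f^\top y$ | $y^\circ$ |

The weights sum to one. Every $y$ reachable from $y^\circ$ has the form $H_vy^\circ$. By (9), it satisfies
$$p_{\rm reset}(y)\ge\tfrac14,\qquad\sum_e|p_e(y)|\le1+2^{-\tau}.\tag{10}$$
At $y^\circ$ all weights are nonnegative. The vector $y$ is used only in the analysis and is not part of the state.

Let $\Xi=\operatorname{span}_v\{H_v^\top f\}$, including the empty word. A tuple $(\rho_e,\zeta_e)_e$ of elements of $\mathbb R\times\Xi$ is a *split* of $(\rho,\zeta)$ if
$$\rho+\zeta^\top y=\sum_ep_e(y)\,(\rho_e+\zeta_e^\top y_e)\qquad\text{for all }y.\tag{11}$$
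The right side is affine in $y$ with linear part in $\Xi$. So (11) defines a linear map from tuples to $\mathbb R\times\Xi$. The following are splits, with unmentioned entries zero:

(a) $(\rho,0)$ is split by $\rho_e=\rho$ for all $e$.

(b) $(0,H_l^\top\zeta)$ is split by $\zeta_l=2J'\zeta$, and $(0,\beta f)$ is split by $\rho_{\rm exit}=\beta$.

The map is therefore onto. Using a right inverse and a basis of its kernel, we parametrize all splits as linear functions of $(\rho,\zeta)$ and a free vector $u'$. The dimension of $u'$ does not depend on $N$.

The system has state $(\rho,\zeta,z)$, with $\zeta$ expressed in a fixed basis of $\Xi$, and input $(u',u)$. Its vertices are:

| Vertex | Event | Next state |
|---|---|---|
| a letter, or exit | $e$ | $(\rho_e,\ \zeta_e,\ 0)$ |
| open | reset | $(\rho_{\rm reset},\ \zeta_{\rm reset},\ bz^\circ)$, where $b=\rho_{\rm reset}+\zeta_{\rm reset}^\top y^\circ$ |
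| edge $j$ | reset | $(\rho_{\rm reset},\ \zeta_{\rm reset},\ \sigma(G_jz+g_ju))$ |
| settle | reset | $(\rho_{\rm reset}+\pi(z)/64,\ \zeta_{\rm reset},\ 0)$ |

All these maps are linear, rational and computable from $N$. Their number and dimensions are fixed.

### 6.2 Proof of Theorem 3

*Step 1: the system is stabilizable if $\tau<\infty$.* Call a term $\beta H_v^\top f$ of $\zeta$ a *holding*. Repeated use of (b) removes it within $|v|+1$ steps and adds either $0$ or $\beta(2J')^{|v|}$ to $\rho$.

Let $v$ be a shortest accepting path, and put
$$\zeta^\star=\frac{2H_v^\top f}{f^\top H_vy^\circ}.$$
By (9), this holding has a negative coefficient. Removing it adds $0$ or $-K'$ to $\rho$, for a constant $K'>0$. Since $(\zeta^\star)^\top y^\circ=2$, we have a third split:

(c) $(0,0)$ is split by $\rho_e=-1$ for all $e$ and $\zeta_{\rm exit}=\zeta_{\rm reset}=\zeta^\star$.

Start at $(1,0,0)$. At each step use (a) on $\rho$, use (b) on the current holding, and add $\eta\rho$ times (c), where
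$$\eta\big(1+K'(4/3)^{\tau+1}\big)=1/8.$$
After an opening followed by $t'$ edges, bet $b\sigma^{t'}$ times the amount in Lemma 5(ii). Bet zero when no game is open. We claim that
$$\tfrac34\rho(t)\le\rho(t+1)\le(1-\eta)\rho(t).\tag{12}$$

Assume (12) at all earlier times. Removed holdings and settled payoffs contribute nonpositive amounts, which gives the upper bound. A holding that contributes at time $t$ was created at time $t-\tau-1$. Together with (c), it lowers $\rho$ by at most $\rho(t)/8$.

A game opened at time $t_0$ has $b=(1+\eta)\rho(t_0)$, and $\|z(t)\|\le b\,2^{-(t-t_0-1)}$ while it remains open. Hence
$$|\pi(z(t))|\le8\cdot2^{-(t-t_0)}\rho(t_0)\le8\rho(t).$$
Settlement lowers $\rho$ by at most another $\rho(t)/8$. This proves (12). All other states and inputs are bounded by a constant times $\rho(t)$, so the cost is uniformly finite.

From $(0,H_{v'}^\top f,0)$, with $v'$ any word, first remove the holding and then use a multiple of the strategy above. From $(0,0,z)$, use zero inputs until $z$ is erased or settled, and then do the same. Until then, $\|z\|$ at least halves at each step. These initial states span the state space, so the system is stabilizable.

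*Step 2: a small controller fails if $\tau$ is large.* Consider a controller of size at most $S$. Choose $k\ge n+2S$ large enough for Lemma 3(ii), and put
$$T=T(k),\qquad\mu=(\sigma/4)^T/2048.$$
This number is computable from $S$ and does not depend on $N$.

Let $y$ follow the events, starting from $y^\circ$, and put $\Pi=\rho+\zeta^\top y$. From any closed-loop state with $\Pi\ne0$, we build a finite tree of continuations. Its main branch begins with the vertex *open*, after which $\Pi=b$. If $b=0$, that branch ends there.

If $b\ne0$, apply the edges of $P_\omega$ and let $u_\omega$ be the next bet. Some $\omega$ has $\chi_{L,k}(\omega)u_\omega/b\le0$, since otherwise $\chi_{L,k}\in\mathcal F(k,n+2S)\subseteq\mathcal F(k,k)$. By Lemma 5(iii), some path of at most $T$ edges gives $\pi(z)/b\ge\sigma^T/8$. The main branch follows this path and then settles. At every step of the main branch, add one leaf for each letter and one for exit.

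Let $\Pi^\star$ be the largest value of $|\Pi|$ at a leaf. After the opening, $y=y^\circ$ along the main branch, so the weights are probabilities. The rest of that branch has probability at least $4^{-T-1}$. By (11), the mean of $\Pi$ changes only through the settlement. Therefore
$$\Pi^\star\ge(1+\mu)|b|,$$
which also holds if $b=0$. Applying (10) and (11) to the first step gives
$$|\Pi|\le p_{\rm reset}\frac{\Pi^\star}{1+\mu}+(1+2^{-\tau}-p_{\rm reset})\Pi^\star\le\Big(1+2^{-\tau}-\frac\mu8\Big)\Pi^\star.$$

If $2^{-\tau}<\mu/8$, some continuation multiplies $|\Pi|$ by at least a fixed factor greater than one. This can be repeated forever from $(\rho,0,0)$, for every $\rho\ne0$. As $\|y\|\le1$, the state is then unbounded. Confinement thus forces
$$\tau(N)\le\log_2(8/\mu).\tag{13}$$

*Step 3: conclusion.* Suppose that every stabilizable system of these dimensions has a confining controller of size at most $F(\ell)$. Given $N$, construct the system and compute $\mu$ for $S=F(\ell)$. By Steps 1 and 2, either $\tau(N)=\infty$ or (13) holds. Checking all paths up to that length decides whether $\tau(N)<\infty$, a contradiction. ∎

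## 7 Constraints, lookup tables and discussion

### 7.1 On constraints and ultimate boundedness

A controller that renders a compact neighbourhood of the origin invariant is confining. So is one that achieves ultimate boundedness from such a neighbourhood. The lower bounds of Theorems 1 and 3 therefore cover every network that passes the certificate of [1], whichever invariant set, reference controller and training method are used.

Conversely, suppose the state and input constraint sets contain the origin in their interiors. By (7) and homogeneity, the networks of Theorem 1 satisfy the constraints on a sufficiently small sublevel set of $\Psi$.

### 7.2 Comparison with lookup tables

For $\Sigma_k$, the grid in the proof of Theorem 1 has $\gamma^{O(1)}$ points. Tabulating $\hat u$ gives a stabilizing network of length $\gamma^{O(1)}$ with no complexity assumption. The same holds for the systems built from any language in $\mathsf E$.

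Suppose some such language requires circuits of size $2^{\Omega(k)}$, a standard hypothesis in derandomization. By (8), every confining rational ReLU controller for its systems has length $\gamma^{\Omega(1)}$. Under this hypothesis, networks improve on a lookup table for these systems by at most a polynomial.

### 7.3 Limitations

These are worst-case results. The fixed dimensions come from machine simulations and have not been optimized. We make no claim about typical systems or very small dimensions, where the experiments in [1] show that small networks can succeed.

The lower bounds of Theorem 1 are conditional. Parts (i) and (ii) show that this is inherent: proving those length bounds unconditionally is equivalent to proving the corresponding Boolean circuit lower bounds.

## 8 Conclusion

We have related the size of stabilizing ReLU networks to the description of a polytopic system, without fixing a controller to imitate. Under a cost bound, networks of polynomial length exist exactly when polynomial space, or exponential time, has polynomial-size circuits, according to whether the bound is written in unary or binary. Without a cost bound, even the number of neurons admits no computable bound. It remains open how small the hard state dimension can be, and which structures of the uncertainty guarantee small networks.
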